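# On the Speed of Emergence of Social Conventions: nearly matching bounds for oblivious rules in coordination games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents who meet in uniformly random pairs and play a coordination game with $s$ interchangeable actions. As in the model of Shoham and Tennenholtz, an agent sees its partner's action, but its update rule cannot refer to the names of actions or the identities of partners. We determine, up to factors polylogarithmic in $n$, how many meetings the best such rule needs to reach a convention from random initial actions. With unrestricted memory the answer is $n\min\{s^{1/3},n^{1/4}\}$. If an agent may keep counters but can store only $m\ge2$ actions, it is

$$n\cdot\min\{\,s^{1/3}+(s/m)^{1/2},\;\; n^{1/4}+(n/m)^{1/3}\,\}.$$

The lower bound allows arbitrary dependence on personal history, a common clock, and shared random bits. The upper bound comes from an explicit rule, tuned to $n$, $s$ and $m$, in which the few agents who see an action twice insist on it while the others imitate. The same bounds, counted per agent, hold in the synchronous sampling model of distributed computing. There the best known rules use about $\sqrt s$ observations per agent for $s\le n$.

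## 1 Introduction

A society often has to settle on one of many equally good alternatives, such as a word, a file format, or a part for an assembly line. The problem is easy if the alternatives come in an agreed order, or if agents can tell each other whom to follow. It is harder when agents can only act and watch others act.

Shoham and Tennenholtz [14] posed this as a design problem. A designer gives the agents an update rule without knowing what the alternatives will be called, and the agents then meet at random. They proved that every rule needs order $n\log n$ meetings. They also used simulations of particular rules to study the effects of memory and of the number $s$ of potential conventions, and found the effect of $s$ to be mild.

Two questions remain for the designer: (1) How fast can a convention emerge under the *best* rule? and (2) How does the answer depend on the number of alternatives and on memory? We answer both for coordination games under uniform matching, up to logarithmic factors.

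Informally, the findings are these:

- Choosing among many conventions has a polynomial cost, whatever the rule.
- An agent needs about $\sqrt s$ observations to see any of $s$ equally common actions twice. Nevertheless, a large society can agree after about $s^{1/3}$ observations per agent, and no sooner.
- The cost stops growing when $s$ reaches about $n^{3/4}$.
- Limited memory raises the cost by an amount that we determine.

In more technical terms:

- We define oblivious rules that store at most $m$ actions. For $m=\infty$ they include all local and semi-local rules of [14] (Section 2).
- We prove a lower bound for the whole class, from uniformly random initial actions (Theorem 1).
- For $m\ge2$ we give a rule that matches this bound up to logarithmic factors, from any initial configuration and without a common clock. It uses $n$, $s$ and $m$ as parameters (Theorem 2).
- We show that agents who observe only payoffs need $\Omega(ns)$ meetings (Proposition 1).
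- We carry both theorems over to the synchronous sampling model (Theorem 3). For $s\le n$, about $\sqrt s$ observations per agent were known to suffice there, and to be necessary for memoryless rules [6].

All proofs are in the Appendix. Throughout, $n$ is larger than an absolute constant, and implied constants are absolute.

## 2 Games, conventions, and oblivious rules

### 2.1 The game

**Definition 1 [stochastic coordination game]:** There are $n$ agents and $s\ge2$ actions. At each iteration $\tau=1,2,\dots$ every agent has a *current action*. A uniformly random pair of agents meets, independently of the past, and the two play their current actions. Each receives $1$ if the actions agree and $-1$ otherwise. A *convention* is reached when all current actions coincide.

This is the extended coordination game of [14, Section 4.6]. As there, each of the two agents sees the other's action. A *random start* means that the initial actions are independent and uniform.

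### 2.2 Update rules

An agent that cannot use the names of actions can still remember actions, compare them, and try new ones.

**Definition 2 [oblivious rule with memory $m$]:** Each agent stores a list of at most $m$ distinct actions, in order of arrival, where $1\le m\le\infty$. At first the list contains only its initial action. Its current action is always on the list. At a meeting the agent:

1. learns which entry of the list, if any, equals the partner's action;
2. may store the partner's action if it is new, and may erase entries;
3. may then store one action drawn uniformly from those it does not store.

These decisions, and the choice of the entry to play, may depend on the outcomes of all its comparisons so far, the iteration numbers of its meetings, the current iteration number, its own index, and random bits. The bits may be shared between agents, but are independent of the meetings, the initial actions and the draws. The rule may depend on $n$, $s$ and $m$.

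The bound $m$ applies between meetings and counts only stored actions. Counters and computation are free.

Every semi-local selection function of [14], randomized or not, is a rule with $m=\infty$. Indeed, invariance under renaming makes its choice among previously encountered actions depend only on the pattern of equalities in the history. It also makes all other actions equally likely, and step 3 lets the agent keep one of these in reserve.

**Example 1:** The External Majority rule of [14] plays the action seen most often. Their Highest Cumulative Reward rule (HCR) plays the action that has earned most. With name-blind tie-breaking both fit Definition 2, for any memory window, update frequency or restart schedule.

**Definition 3 [optimal time]:** $t^*(n,s,m)$ is the least $t$ for which some oblivious rule with memory $m$ reaches a convention from a random start by iteration $t$ with probability at least $1/2$.

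## 3 The efficiency of evolution

The results are stated in terms of

$$\Lambda=\min\Big\{\max\{s^{1/3},(s/m)^{1/2}\},\ \max\{n^{1/4},(n/m)^{1/3}\}\Big\}.$$

Equivalently, $\Lambda$ is the positive solution of

$$\Lambda^2\cdot\min\{m,\Lambda\}\cdot\max\{1/s,\ \Lambda/n\}=1. \tag{1}$$

Here is the intuition. During $L$ meetings an agent makes about $L\min\{m,L\}$ comparisons, so a fraction of about $L\min\{m,L\}/s$ of the agents see some action twice. Their repeated actions are biased toward the popular ones. If the other agents imitate, a fraction $1/L$ of insistent agents can overwrite the whole society in $L$ more meetings each. Equating the two fractions gives the first case of (1). The same overwriting, started by random volunteers, reduces the number of actions in use to about $n/L$. This gives the second case.

### 3.1 A lower bound for all rules

**Theorem 1:** There are constants $c,C>0$ with the following property. Suppose that $T\ge\ln n$ and

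$$T^2\min\{m,T\}\left(\frac1s+\frac{T\ln n}{n}\right)\le c.$$

Under any oblivious rule with memory $m$ and a random start, with probability at least $1-1/n$, no action is current for more than $C(n/s+T\ln n)$ agents at any of the first $nT$ iterations.

The bound in the conclusion is $O(n/T^2)$, so even approximate conventions are excluded.

The main difficulty is that a rule can create large fluctuations, since an agent may repeat a single observation for a long time. The proof assigns to each past iteration a weight computed from the rule itself. With these weights, the effect of all copying done without evidence of repetition cancels, up to an error that we can control.

### 3.2 The herald rule

Put $\ell=\lceil\ln n\rceil$ and $L=\max\{\lceil\ell^5\Lambda\rceil,\ \ell^{10}\}$.

**Definition 4 [herald rule]:** Let $m\ge2$. Each agent has an *opinion*, at first its initial action. It divides its own meetings into *phases*, each made of six *blocks* of $L$ meetings.

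1. In blocks 1–3 the agent plays its opinion. During block 2 it may become a *herald* for this phase, with a *message*.
   - In phases 1 and 2 it does so independently with probability $\ell^2/L$ and $\ell^5/L$, respectively. Its message is its opinion.
   - In later phases it cuts block 2 into $\lfloor L/k\rfloor$ batches of $k=\min\{m,L\}$ meetings, ignoring any remainder. The first time it observes an action twice within one batch, it becomes a herald with that action as its message.
2. In blocks 4–6 a herald plays its message. Any other agent plays the action it observed at its previous meeting. It also *records* the action it observes at one uniformly chosen meeting of block 5.
3. At the end of the phase, the message or the recorded action becomes the new opinion. All other actions are erased.

The rule stores at most $m$ actions and never draws a new one. All agents run the same rule, using private coins and their own meeting counts.

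**Theorem 2:** Let $m\ge2$. From any initial configuration, with probability $1-O(1/\sqrt{\ln n})$, the herald rule reaches a convention within

$$O\big(n(\Lambda\ln^6n+\ln^{11}n)\big)$$

iterations and keeps it forever. The convention is one of the initial actions.

**Corollary 1:** For all $s\ge2$ and $2\le m\le\infty$,

$$\Omega\big(n(\Lambda/\ln^{1/3}n+\ln n)\big)\ \le\ t^*(n,s,m)\ \le\ O\big(n(\Lambda\ln^6n+\ln^{11}n)\big).$$

## 4 The effects of memory and information

### 4.1 The effect of memory and of the number of conventions

Up to logarithmic factors, Corollary 1 gives the following optimal numbers of iterations.

| Stored actions | Fewer conventions | More conventions |
|---|---|---|
| a constant $m\ge2$ | $n\,s^{1/2}$ for $s\le n^{2/3}$ | $n^{4/3}$ for $s\ge n^{2/3}$ |
| unrestricted | $n\,s^{1/3}$ for $s\le n^{3/4}$ | $n^{5/4}$ for $s\ge n^{3/4}$ |

Memory helps until $m$ reaches $\min\{s^{1/3},n^{1/4}\}$. Beyond that point it can save only logarithmic factors.

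In simulations with 100 agents, Shoham and Tennenholtz found that efficiency deteriorates less than logarithmically in $s$. By Theorem 1, this behavior does not extend to large societies under any oblivious rule.

### 4.2 The effect of observing only payoffs

A rule is *local* if each agent chooses using only its own past actions, its payoffs and private coins, in a way that is invariant under renaming actions.

**Proposition 1:** Under a local rule and a random start, two given agents have the same current action at iteration $t$ with probability at most $(1+2t/n)/s$.

Local rules, including HCR, therefore need $\Omega(ns)$ iterations before a convention is likely to be in place. For two actions, the payoff reveals the partner's action. For many actions, seeing the partner's action gives a polynomial advantage.

### 4.3 One-way observation

In the *sampling model*, also called uniform PULL, time passes in synchronous rounds. In each round every agent observes the current action of an independent, uniformly random agent, possibly itself. We regard this as a meeting for the observer alone. Definitions 2 and 4 then apply unchanged.

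**Theorem 3:** In the sampling model, Theorem 1 holds with $T$ rounds in place of $nT$ iterations, and Theorem 2 holds with a bound of $O(\Lambda\ln^6n+\ln^{11}n)$ rounds.

## 5 Discussion and related work

The closest work concerns *consensus dynamics*, where $s\le n$. The 3-Majority rule takes about $\min\{s,\sqrt n\}$ updates per agent [4, 13]. D'Amore, Rybicki, Shimizu, Shiraga and Vacus [6] show that majority rules with larger samples need only about $\sqrt s$ observations per agent. They also prove that this is optimal, up to logarithms, among symmetric memoryless rules that output one of their inputs.

The DéjàVu rule adopts the first opinion seen twice [5]. D'Archivio, Giakkoupis, Giroire and Natale [7] analyze it with memory that persists across rounds, and obtain $O(\sqrt s\log n)$ rounds given an initial bias.

Theorem 3 lowers $\sqrt s$ to $\min\{s^{1/3},n^{1/4}\}$, and shows that no further use of memory improves these exponents. The papers above also show that a sufficiently large initial plurality wins. We make no such claim, since all conventions in our game are equally good.

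Several ingredients of the herald rule come from earlier work. Selection by first repetition, and the inequality in Lemma 4, are from [5]. The plan of thinning out the opinions, breaking symmetry and then amplifying a lead is familiar [3, 6]. Work in *statistical physics* has observed that a few stubborn voters can control an imitating population [12], and that inertia can speed up consensus [15]. The herald rule uses imitation to spread the rare repetitions, so that most agents never have to wait for one. In the lower bound, tracing an action back through its copies follows the duality for the voter model [11], and Lemma 1 uses Freedman's exponential martingale method [10].

The *naming game* is a related model with different feedback. Simulations suggest that it takes about $n^{3/2}$ interactions [2], and Foxall [9] proved a lower bound of $n^{3/2-o(1)}$. When agents can display extra state besides an action, polylogarithmic time per agent is possible [1]. The restriction to observed actions is thus essential to Theorem 1.

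Our bounds leave a polylogarithmic gap. The logarithmic factors in the herald rule were chosen for ease of proof, and are too large for small societies. We do not know whether a rule without parameters is equally fast, and we do not treat other interaction graphs.

## 6 Summary

For coordination games under uniform random matching, we determined the best possible speed of convention emergence under oblivious rules, up to logarithmic factors, for every number of actions and every memory bound $m\ge2$. With unrestricted memory the number of meetings grows as the cube root of the number of conventions, until it reaches about $n^{5/4}$.

## Appendix: Proofs of Theorems

### Proof of Theorem 1

Put

$$\mu=\min\{m,T\},\qquad \lambda=20\ln n,\qquad \Gamma=10T,\qquad P=C_0\Big(\frac1s+\frac{T\ln n}n\Big).$$

We will choose $C_0$ large and then $c$ small. The hypothesis gives

$$T^2\mu P\le cC_0,\qquad T^3\ln n\le cn,\qquad \mu\le cs. \tag{2}$$

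Condition on the random bits, so that each agent follows its own deterministic rule.

We may assume $s\le n^6$. At most $n^2$ actions are drawn during the run, counting the initial ones. For any $s\ge n^6$ they are all distinct except with probability $O(n^{-2})$, and then the run of the given rules does not depend on $s$, up to renaming. Replacing $s$ by $n^6$ changes $1/s+T\ln n/n$ by a factor of at most two.

Let $\mathcal F_\tau$ be the history through iteration $\tau$. Let $N_\tau(a)$ be the number of agents whose current action at iteration $\tau$ is $a$. It is $\mathcal F_{\tau-1}$-measurable. Define

$$\zeta=\min\{\tau:\ \max_aN_\tau(a)>(n-1)P\}.$$

Before iteration $\zeta$, an agent who meets observes any given action with conditional probability at most $P$. We must show that $\zeta>nT$ with probability at least $1-1/n$.

By Chernoff's bound, except with probability $ne^{-8T}\le n^{-7}$, no agent meets more than $10T$ times in $nT$ iterations. Within that many meetings an agent stores at most $21\mu$ actions. By (2), each of its draws then yields any given action with probability at most $2/s\le P$.

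**Two concentration lemmas.** Call an adapted process $Z^i_\tau\in[0,1]$ *private to $i$* if, for each $\tau$, it equals an $\mathcal F_{\tau-1}$-measurable value whenever $i$ does not meet at iteration $\tau$.

**Lemma 1:** Let $Z^i$ be private to $i$ for each agent $i$, with the $Z^i_0$ independent. Suppose $E[Z^i_\tau-Z^i_{\tau-1}\mid\mathcal F_{\tau-1}]\le A^i_\tau$, where $A^i_\tau\ge0$ is $\mathcal F_{\tau-1}$-measurable. For fixed $u$ and $0<\varepsilon\le1$, with probability at least $1-e^{-\lambda}$,

$$\sum_iZ^i_u\le\sum_iEZ^i_0+\sum_i\sum_{\tau\le u}A^i_\tau+\frac\varepsilon2\sum_i(Z^i_u)^2+\frac{8\lambda}\varepsilon. \tag{3}$$

If all $A^i_\tau$ vanish, (3) implies

$$\sum_iZ^i_u\le(1+\varepsilon)\sum_iEZ^i_0+16\lambda/\varepsilon. \tag{4}$$

*Proof.* Let $\varphi(z)=z-\varepsilon z^2/2$ and $\theta=\varepsilon/8$. Condition on $\mathcal F_{\tau-1}$, and write

$$X=\sum_i\big(\varphi(Z^i_\tau)-\varphi(Z^i_{\tau-1})\big),\qquad V=\sum_iE(Z^i_\tau-Z^i_{\tau-1})^2.$$

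Since $\varphi(z+\delta)-\varphi(z)=(1-\varepsilon z)\delta-\varepsilon\delta^2/2$, we have $EX\le\sum_iA^i_\tau-\varepsilon V/2$.

Let $z_i$ be the value of $Z^i_\tau$ when $i$ does not meet. That event has probability at least $1/2$, so Cauchy–Schwarz gives $E(Z^i_\tau-z_i)^2\le2\operatorname{Var}Z^i_\tau$. Up to a constant, $X$ equals $\sum_i(\varphi(Z^i_\tau)-\varphi(z_i))$, a sum with at most two nonzero terms. As $\varphi$ is 1-Lipschitz on $[0,1]$, we get $|X-EX|\le4$ and $\operatorname{Var}X\le4V$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$Ee^{\theta X}\le\exp(\theta EX+4\theta^2V)\le\exp\Big(\theta\sum_iA^i_\tau\Big).$$

Also $e^{\theta\varphi(z)}\le1+\theta z$, so $E\exp(\theta\sum_i\varphi(Z^i_0))\le\exp(\theta\sum_iEZ^i_0)$. Iterating and applying Markov's inequality gives (3). For (4), use $z^2\le z$ and $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

An agent's *record* consists of its initial action, meeting times, observations and draws. In a *test*, one agent runs alone from a uniform initial action and meets at each iteration independently with probability $2/n$. At each meeting an adversary, who knows the record so far, chooses the distribution of the observed action. No action may have probability above $P$. For a function $G$ of agent $i$'s record, let $\operatorname{val}_i(G)$ be its largest expectation in a test.

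**Lemma 2:** Let $G_i\in[0,1]$ be a function of the record of $i$ before iteration $t$. With probability at least $1-e^{-\lambda}$, either $\zeta<t$ or

$$\sum_iG_i\le2\sum_i\operatorname{val}_i(G_i)+16\lambda.$$

*Proof.* Let $Z^i_\tau$ be the largest expectation of $G_i$ in a test continued from $i$'s actual record through iteration $\min\{\tau,\zeta-1\}$. Before $\zeta$, the actual distribution of an observation is one that the adversary could choose. Hence $Z^i$ is a supermartingale private to $i$, and $EZ^i_0=\operatorname{val}_i(G_i)$. If $\zeta\ge t$ then $Z^i_{t-1}=G_i$. Apply (4) with $\varepsilon=1$. ∎

Now fix $t\le nT$ and an action $a$, and write $N_\tau=N_\tau(a)$. We bound $N_t$ on the event that $\zeta\ge t$ and that no agent meets more than $10T$ times. The failure probabilities of the lemmas are added up at the end.

**Step 1: weights.** A meeting is a *repetition* for $i$ if $i$ already stores the observed action. In the absence of repetitions, all of $i$'s decisions are determined by its meeting times. So is the origin of its current action at iteration $\sigma$. Put $\operatorname{src}_i(\sigma)=\tau$ if this action would be the one observed at iteration $\tau<\sigma$, and $\operatorname{src}_i(\sigma)=0$ if it would be the initial action or a draw.

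We define $\operatorname{src}_i$ on every run, by feeding the rule the answer "no repetition" at each meeting. Thus $\operatorname{src}_i(\sigma)$ depends only on $i$'s meeting times before $\sigma$. Let

$$w(\sigma,\tau)=\frac1n\sum_i\Pr[\operatorname{src}_i(\sigma)=\tau].$$

These are the transition probabilities of a decreasing Markov chain, which we start at $t$ and stop at $0$. For $1\le\sigma\le t$ let $R_\sigma$ be the probability that it visits $\sigma$. Then $R_t=1$, and for $1\le\tau<t$ and $1\le\rho\le t$,

$$R_\tau=\sum_\sigma R_\sigma w(\sigma,\tau),\qquad \sum_{\sigma\ge\rho}\ \sum_{0\le\tau'<\rho}R_\sigma w(\sigma,\tau')=1,\qquad \sum_\sigma R_\sigma\le\Gamma. \tag{5}$$

The second identity says that the chain passes below $\rho$ exactly once. For the inequality, note that $w(\sigma,\tau)\le2/n$ for $\tau\ge1$. So each step, with probability at least $1/2$, ends at $0$ or descends by more than $n/4$. There are at most $4T+1$ such steps, so the expected number of steps is at most $8T+2\le\Gamma$.

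For $1\le\tau<t$, let $\chi_i(\tau)$ indicate that $i$ meets at iteration $\tau$ and observes $a$. Define

$$g_i(\tau)=\sum_\sigma R_\sigma\mathbf 1[\operatorname{src}_i(\sigma)=\tau],\qquad Y_i=\sum_\tau g_i(\tau)\chi_i(\tau).$$

Then $Y_i\le\sum_\tau g_i(\tau)\le\Gamma$ and $\sum_iEg_i(\tau)=nR_\tau$.

Call $i$ *irregular at $\sigma$* if its current action is $a$ and, in addition, either $\operatorname{src}_i(\sigma)=0$ or it has had a repetition before $\sigma$. Let $I_\sigma$ count these agents. Every other agent with current action $a$ observed $a$ at iteration $\operatorname{src}_i(\sigma)$. Therefore

$$N_t+\sum_{\tau<t}R_\tau N_\tau\le\sum_iY_i+\sum_\sigma R_\sigma I_\sigma. \tag{6}$$

**Step 2: irregular agents.** Let $G_i$ indicate that $i$ is irregular at $\sigma$ and has met at most $10T$ times before $\sigma$. In a test, condition on all the meeting times. Each observation still takes any given value with conditional probability at most $P$.

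A *pattern* specifies which meetings are repetitions, and which entry is repeated at each. There are at most $(210T\mu)^r$ patterns with $r$ repetitions. A pattern determines the step at which the current action entered the list. That step is the initial choice, a draw, or an observation that is not a repetition.

For the pattern to occur with current action $a$, this step must yield $a$, and each of $r$ other steps must yield an action determined by its past. This has probability at most $P^{r+1}$. When $r=0$, irregularity requires $\operatorname{src}_i(\sigma)=0$, and the probability is at most $2/s$. Summing over $r$ and using (2),

$$\operatorname{val}_i(G_i)\le\frac2s\Pr[\operatorname{src}_i(\sigma)=0]+420T\mu P^2.$$

Apply Lemma 2 for each $\sigma$. By (5) with $\rho=1$,

$$\sum_\sigma R_\sigma I_\sigma\le\frac{4n}s+840\,n\Gamma T\mu P^2+16\Gamma\lambda. \tag{7}$$

**Step 3: second moments.** If $\rho\le\sigma$ and $\operatorname{src}_i(\rho)=\operatorname{src}_i(\sigma)$, then $\operatorname{src}_i(\sigma)<\rho$. Hence

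$$\sum_\tau g_i(\tau)^2\le2\sum_\rho R_\rho\sum_{\sigma\ge\rho}R_\sigma\mathbf 1[\operatorname{src}_i(\sigma)<\rho].$$

By (5), it follows that $\sum_iE\sum_\tau g_i(\tau)^2\le2n\Gamma$.

In a test, given the meeting times, $E\chi_i(\tau)\le P$ and $E\chi_i(\tau)\chi_i(\tau')\le P^2$ for $\tau\ne\tau'$. So

$$\sum_i\operatorname{val}_i(Y_i^2)\le2n\Gamma P+n\Gamma^2P^2\le3n\Gamma P.$$

Lemma 2, applied to $(Y_i/\Gamma)^2$, gives

$$\sum_iY_i^2\le6n\Gamma P+16\Gamma^2\lambda. \tag{8}$$

**Step 4: cancellation.** Let $h_i(\tau)=E[g_i(\tau)\mid\mathcal F_{\tau-1}]$. This depends only on $i$'s meeting times before $\tau$. It is at most $2\Gamma/n$, because $g_i(\tau)=0$ unless $i$ meets at $\tau$. The Doob martingale of $nh_i(\tau)/(2\Gamma)$ is private to $i$. For each $\tau$, (4) with $\varepsilon=1/(10\Gamma)$ gives

$$\sum_ih_i(\tau)\le\Big(1+\frac1{10\Gamma}\Big)nR_\tau+\frac{320\Gamma^2\lambda}n. \tag{9}$$

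Next consider

$$Z^i_\tau=\frac1\Gamma\,E\Big[\sum_{\rho\le\tau}g_i(\rho)\chi_i(\rho)\ \Big|\ \mathcal F_\tau\Big].$$

This is a function of $i$'s record, so it is private to $i$. It starts at $0$, and $Z^i_{t-1}=Y_i/\Gamma$. Given $\mathcal F_{\tau-1}$ and that $i$ meets at $\tau$, its partner is uniform and independent of $i$'s later meeting times. The conditional drift of $Z^i$ at $\tau$ is therefore at most $h_i(\tau)N_\tau/((n-1)\Gamma)$. By (3) with $\varepsilon=1/30$, and then (8),

$$\sum_iY_i\le\sum_{\tau<t}\frac{N_\tau}{n-1}\sum_ih_i(\tau)+\frac{nP}{10}+241\Gamma\lambda.$$

Substitute (9), and use $N_\tau/(n-1)\le P$ for $\tau<t$:

$$\sum_iY_i\le\sum_{\tau<t}R_\tau N_\tau+P\Big(\Gamma+\frac n{10}+320T\Gamma^2\lambda\Big)+\frac{nP}{10}+241\Gamma\lambda.$$

The sum on the right cancels the sum on the left of (6). Together with (7), this leaves

$$\frac{N_t}{nP}\le\frac15+O\Big(\frac{T^3\ln n}n\Big)+O(T^2\mu P)+O\Big(\frac1{C_0}\Big).$$

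By (2), the right side is at most $1/2$ when $C_0$ is large and $c$ is small enough. Thus $N_t<(n-1)P$.

Over all $a$ and $t$ we applied the lemmas $O(n^{10})$ times, each with failure probability $n^{-20}$. Outside these failures and the exceptions noted at the start, $\zeta\ge t$ implies $\zeta>t$ for every $t\le nT$. Hence $\zeta>nT$. ∎

### Proof of Theorem 2

Put

$$f=\frac{\ell^9}{10L},\qquad D=\frac\ell f=\frac{10L}{\ell^8}.$$

Since $L\ge\ell^{10}$ and $\Lambda\le n^{1/3}$, we have $D\ge10\ell^2$ and $D/n=O(n^{-2/3}\ell^{-3})$. Call an event *very likely* if it fails with probability $O(n^{-3})$. We will use $O(n\ell)$ such events.

**Timing.** Let each pair meet at the points of an independent Poisson process of rate $1/(n-1)$. The sequence of pairs has the law required by Definition 1, and each agent meets at rate $1$.

The agents are *on schedule* if, at every time $u\le80\ell L$, each has had between $u-L/10$ and $u+L/10$ meetings. By the maximal form of Chernoff's bound, this fails with probability at most $2ne^{-\Omega(L/\ell)}$. For phase $j$, measure time from $6(j-1)L$. On schedule, the following hold.

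- During the *listening window* $[0.5L,\,2.5L]$, everyone plays their opinion for this phase. Everyone's block 2 lies inside this window.
- During the *relay window* $[3.25L,\,5.5L]$, everyone is in blocks 4–6. Everyone's block 5 lies inside $[3.75L,\,5.5L]$.

We analyze each window conditionally on the past, in an idealized process in which the agents keep that window's way of playing indefinitely. The real and idealized outcomes agree on schedule. It therefore suffices to add, once, the probability of falling off schedule.

For a set $B$ of actions, let $N(B)$ and $N'(B)$ count the agents with opinions in $B$ before and after a phase. Let $H(B)$ count the heralds with messages in $B$, let $H$ be the total number of heralds, and put $q(B)=H(B)/H$.

**Lemma 3 [relaying]:** Condition on the past at the start of the relay window.

(i) If $H\ge n\ell^2/(2L)$, then very likely every new opinion is the message of some herald.

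(ii) If $H\ge n\ell^5/(2L)$, then for each fixed $B$, very likely

$$|N'(B)-nq(B)|=O\big(\sqrt{D\,nq(B)}+D\big).$$

*Proof.* Regard the current action of each non-herald as the label of a token. Two non-heralds who meet exchange tokens. A non-herald who meets a herald loses its token and receives a new one, labeled with the message.

Wherever a token is, it is destroyed at rate $H/(n-1)\ge\ell^2/(2L)$. Except with probability $ne^{-\ell^2/4}$, all tokens present at time $3.25L$ are gone by time $3.75L$. This proves (i).

For (ii), condition on the meetings between non-heralds and on the times at which each non-herald meets some herald. Do not reveal which herald it meets. The labels of the new tokens are then independent with law $q$, while the paths of the tokens and the blocks of the non-heralds are determined.

A token changes hands at rate at most $1$, so very likely no token is received more than $5L$ times in the window. Each agent independently records at one of $L$ meetings. The number of agents who record a given token is thus a sum of independent indicators with mean at most $5$. Very likely it is at most $\ell=O(D/\ell)$ for every token.

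Condition on these choices too. Then $N'(B)-H(B)$ is a sum of independent Bernoulli variables with mean $q(B)$, with weights of size $O(D/\ell)$ that add up to $n-H$. So $N'(B)$ has mean $nq(B)$ and variance $O(Dnq(B)/\ell)$. Bernstein's inequality gives (ii). ∎

The first assertion of the next lemma follows from [5, Lemmas 4 and 6]. We include a short proof.

**Lemma 4 [first repetition]:** Take $k\ge2$ independent samples from a distribution $p$ on at most $S$ actions. Let $\pi(b)$ be the probability that $b$ is the first action to appear twice. If $0<p(b)\le p(a)$, then

$$\pi(b)\le\big(p(b)/p(a)\big)^{3/2}\pi(a).$$

The probability that no action appears twice is at most $e^{-k^2/(4S)}$.

*Proof.* Put $y=p(a)+p(b)$. Let $e_j$ be the probability that $j$ samples are distinct, given that they avoid $a$ and $b$. (If $y=1$, only $e_0=1$ matters.) Before the second $a$, a sequence counted by $\pi(a)$ contains one $a$, at most one $b$, and $j$ distinct other actions. Thus

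$$\pi(a)=p(a)^2\big(U+p(b)W\big),\qquad\pi(b)=p(b)^2\big(U+p(a)W\big),$$

where

$$U=\sum_{j\le k-2}(j+1)(1-y)^je_j,\qquad W=\sum_{j\le k-3}(j+1)(j+2)(1-y)^je_j.$$

Under the weights $(j+1)(1-y)^j$ on $j\ge0$, the mean of $j+2$ is $2/y$. Multiplying the weights by the nonincreasing sequence $e_j\mathbf 1[j\le k-2]$ cannot increase this mean. So $W/U\le2/y$. With $\rho=p(a)/p(b)\ge1$,

$$\frac{\pi(a)}{\pi(b)}\ge\rho^2\,\frac{\rho+3}{3\rho+1}\ge\rho^{3/2},$$

where the last inequality is equivalent to $(\sqrt\rho-1)^3\ge0$.

By Maclaurin's inequality, the probability of $k$ distinct samples is largest for uniform $p$. It is then at most $e^{-k(k-1)/(2S)}$. ∎

**Phase 1: thinning.** Very likely $H$ is within a factor of two of $n\ell^2/L$. By Lemma 3(i), from the end of this phase on the number of distinct opinions is at most

$$S=\min\{s,\ 2n\ell^2/L\}\le\min\{s,\ n/\Lambda\}. \tag{10}$$

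**Phase 2: breaking the symmetry.** Let $N_*$ be the largest opinion count at the start of phase 2. By (10), $N_*\ge L/(2\ell^2)$. Put

$$\nu=\frac{N_*\ell^5}L\ge\frac{\ell^3}2,\qquad\gamma=\frac1{\ell\sqrt\nu},\qquad d=\Big\lceil\frac{\sqrt\nu}\ell\Big\rceil.$$

Then

$$\frac D{N_*}=\frac{10\gamma^2}\ell,\qquad\frac1{\ell\sqrt n}\le\gamma\le\frac1{\ell^2}. \tag{11}$$

The counts $H(b)$ are independent binomials with success probability $\beta=\ell^5/L$, and the largest mean is $\nu$. For a suitable $\Delta=O(\sqrt{\nu\ell})$, the event $\mathcal E$ that all of them are within $\Delta$ of their means is very likely. On $\mathcal E$, the largest count is within $\Delta=o(\nu)$ of $\nu$.

Map each vector of counts in $\mathcal E$ to the vector obtained by adding $d$ to its first largest coordinate, say $a$. This map is injective, since the changed coordinate becomes the unique maximum. Each of the $d$ unit increases, from $x$ to $x+1$, multiplies the probability of the vector by

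$$\frac{(N(a)-x)\beta}{(x+1)(1-\beta)}\ge1-O(\Delta/\nu).$$

So the image of $\mathcal E$ has probability at least $(1-O(d\Delta/\nu))\Pr[\mathcal E]=1-O(\ell^{-1/2})$. In the image, one coordinate leads all others by at least $d$.

With probability $1-O(\ell^{-1/2})$, therefore, some action $a$ has such a lead, $\mathcal E$ holds, and $H=(1+o(1))n\beta$. Then $nq(a)=(1+o(1))N_*$, and $q(b)\le(1-0.9\gamma)q(a)$ for every $b\ne a$. By (11), the errors in Lemma 3(ii) for single actions are $o(\gamma N_*)$. Writing $r=\max_{b\ne a}N(b)/N(a)$, we conclude that phase 3 starts with

$$N(a)=(1+o(1))N_*,\qquad r\le1-\gamma/2. \tag{12}$$

**Later phases: amplification.** For a set $B$ not containing $a$, let $\omega(B)=N(B)/N(a)$. Primes denote values after the phase. Let $B_0$ be the set of all actions other than $a$.

**Lemma 5:** Suppose that a phase after the second starts with at most $S$ opinions, with $r<1$, and with $\eta:=\sqrt{D/N(a)}\le1/\ell$. Fix $B\subseteq B_0$ and put $z=\sqrt r\,\omega(B)$. Then $EH(B)\le2zn$, and very likely $H\ge fn/2$ and

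$$N'(a)\ge(1-O(\eta))N(a),\qquad\omega'(B)\le z+O(\eta z+\eta\sqrt z+\eta^2).$$

*Proof.* An agent's observations in block 2 are independent samples of the other agents' opinions. By (1) and (10), $L^2k/S\ge(L/\Lambda)^2\ge\ell^9$. There are at least $L/(2k)$ batches. By Lemma 4, each agent becomes a herald with probability at least

$$1-e^{-Lk/(8S)}\ge1-e^{-\ell^9/(8L)}\ge f.$$

In any agent's sampling distribution, the ratio of $b$ to $a$ is at most $N(b)/(N(a)-1)\le1$. The batches are independent and identically distributed, so the ratio bound of Lemma 4 applies to the agent's message. Since $1/N(a)\le\eta$, summing over agents and over $b\in B$ gives

$$EH(B)\le(1+O(\eta))\,z\,EH(a). \tag{13}$$

This proves the first claim. For $B=B_0$ we have $1+z\le n/N(a)$. Hence $fn\le EH\le(1+O(\eta))\,EH(a)\,n/N(a)$, and

$$EH(a)\ge fN(a)/2=\ell/(2\eta^2). \tag{14}$$

The message of agent $i$ is a function of the Poisson processes of the pairs containing $i$. Each process thus affects at most two agents. Finner's inequality [8] states that if nonnegative variables $\xi_i$ are functions of independent inputs, and each input affects at most two of them, then $E\prod_i\xi_i\le\prod_i(E\xi_i^2)^{1/2}$. For any set $B'$ of actions and any real $\theta$, it gives

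$$Ee^{\theta H(B')}\le\exp\big((e^{2\theta}-1)EH(B')/2\big).$$

By Chernoff's argument, very likely $|H(B')-EH(B')|=O(\sqrt{\ell\,EH(B')}+\ell)$. In particular $H\ge fn/2$. With (13) and (14) we also get

$$q(B)/q(a)\le z+O(\eta z+\eta\sqrt z+\eta^2). \tag{15}$$

For $B=B_0$ this yields $nq(a)\ge(1-O(\eta))N(a)$, and so $D/(nq(a))=O(\eta^2)$.

Finally apply Lemma 3(ii) to $\{a\}$ and to $B$. It gives $N'(a)=(1+O(\eta))\,nq(a)$ and $\omega'(B)\le v+O(\eta v+\eta\sqrt v+\eta^2)$, where $v=q(B)/q(a)$. By (15), $\sqrt v=O(\sqrt z+\eta)$, and the lemma follows. ∎

We apply Lemma 5 for $12\ell+1$ phases, to $B_0$ and to each single opinion other than $a$. As long as $N(a)\ge N_*/2$, (11) gives $\eta=O(\gamma/\sqrt\ell)$. The total relative loss in $N(a)$ over these phases is then $O(\gamma\sqrt\ell)=o(1)$. By (12) and induction, $N(a)\ge N_*/2$ throughout. The estimates below also keep $r<1$.

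For single opinions, Lemma 5 gives $r'\le r^{3/2}+o(\gamma)$. If $1/2\le r\le1-\gamma/2$, then $1-r^{3/2}\ge1.25(1-r)$, and so $1-r'\ge1.2(1-r)$. If $r\le1/2$, then $r'\le1/2$. By (11) and (12), after $3\ell$ phases $r$ is at most $1/2$ and stays so.

Now write $\omega=\omega(B_0)$. We have $z\le\omega/\sqrt2$ and $\eta^2=D(1+\omega)/n$. Therefore

$$\omega'\le0.75\,\omega+O(\eta^2)\le0.8\,\omega+O(D/n).$$

Since $\omega\le n$, after $9\ell$ more phases $\omega=O(D/n)=O(n^{-2/3}\ell^{-3})$.

In the next phase $r\le\omega$, so $EH(B_0)\le2n\omega^{3/2}=O(\ell^{-9/2})$. By Markov's inequality and Lemma 3(i), with probability $1-O(\ell^{-9/2})$ every new opinion is $a$.

At the start of the following listening window, no agent stores any action but $a$. The rule never draws, so no other action is played again. We have used at most $13\ell$ phases, so this happens before time $80\ell L$. Very likely there are at most $80n\ell L=O(n(\Lambda\ell^6+\ell^{11}))$ iterations by then. The failure probabilities add up to $O(\ell^{-1/2})$. ∎

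### Proof of Corollary 1

The upper bound is Theorem 2. By (1), $T=c'\Lambda/\ln^{1/3}n$ satisfies the displayed hypothesis of Theorem 1 for a small constant $c'$. This gives $t^*>nT$ whenever $T\ge\ln n$.

It remains to show that $t^*=\Omega(n\ln n)$, by the coupon-collector argument of [14]. In $(n\ln n)/8$ iterations, each agent has no meeting with probability $\Omega(n^{-1/4})$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability $1-o(1)$ at least $\sqrt n$ agents have no meeting. They keep their independent uniform initial actions, which all agree with probability $o(1)$. ∎

### Proof of Proposition 1

Call the agents 1 and 2. Modify the process so that every meeting of agent 1 pays $-1$ to both participants. Given the sequence of pairs, the actions of agent 1 are now independent of those of all other agents. By invariance under renaming, each of its actions is uniform.

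At each meeting of agent 1 the two actions therefore agree with probability $1/s$. So do the current actions of agents 1 and 2 at iteration $t$. The modified and original processes coincide until a meeting of agent 1 has equal actions. Agent 1 has at most $2t/n$ meetings before iteration $t$ in expectation, and a union bound completes the proof. ∎

### Proof of Theorem 3

**The lower bound.** Repeat the proof of Theorem 1, with $\tau$ counting rounds and $t\le T$. In a test the agent now meets in every round. Three points change.

1. In Lemma 1, call $Z^i$ private if $Z^i_\tau$ is a function of $\mathcal F_{\tau-1}$ and of $i$'s observation and draw in round $\tau$. All the processes used have this form. Their increments are conditionally independent across agents, so $Ee^{\theta X}\le\exp(\theta EX+\theta^2V)$, and the lemma follows as before.
2. The bound $\sum_\sigma R_\sigma\le\Gamma$ holds because the sum has at most $T$ terms.
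3. The meeting times are deterministic. Hence $h_i=g_i$ and $\sum_ih_i(\tau)=nR_\tau$, which implies (9).

An agent observes $a$ with probability $N_\tau/n\le N_\tau/(n-1)$, so the remaining estimates are unchanged.

**The upper bound.** The agents are now exactly synchronized. They sample from the distribution $N(\cdot)/n$, and their messages are independent, so the estimates for heralds in the proof of Theorem 2 still hold. Only Lemma 3 needs a new argument.

Put $x=H/n$. A non-herald that observes a herald receives a new token. One that observes a non-herald receives a copy of that agent's token. After block 4, the expected number of holders of old tokens is at most $n(1-x)^L\le ne^{-\ell^2/2}$. This proves (i).

For (ii), let $K_u$ be the number of holders of a new token $u$ rounds after its creation, so that $K_0=1$. Given the past, $K_{u+1}$ is binomial with mean $(1-x)K_u$. Since $(1-x)(e^{x/2}-1)\le x/2-x^2/4$, the process

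$$\exp\Big(\frac x2K_u+\frac{x^2}4\sum_{v<u}K_v\Big)$$

is a supermartingale. By Markov's inequality and a union bound over at most $3nL$ tokens, very likely each is received $O(\ell/x^2)=O(L^2/\ell^9)$ times in all. Very likely, then, each is recorded by $O(L/\ell^9+\ell)=O(D/\ell)$ agents.

Given the paths of the tokens and the recording times, the labels are independent with law $q$. Bernstein's inequality gives (ii) as before. The $13\ell$ phases take $O(\ell L)=O(\Lambda\ell^6+\ell^{11})$ rounds. ∎
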